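# Sparsity Implies Predictability: Optimal Low-Cost Predictors in FFN and Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Activation sparsity reduces the cost of the first layer of a feed-forward network (FFN), or of the query–key products in attention, only if the active entries can be located before their scores are computed. Practical systems use a *low-cost predictor* for this, either fitted to a trained model or, as in the Spark Transformer, built into the architecture. Existing guarantees for such predictors need nearly low-rank weights, a large margin, or a random model of the scores.

This paper shows that sparsity alone is enough, and determines the worst case exactly. Consider a wide layer in dimension $d$ in which a fraction $\alpha$ of the neurons fire, and ignore activations of negligible size. For *arbitrary weights and an arbitrary input distribution*, $O(d/\log(1/\alpha))$ bits about the token and a linear map of negligible cost suffice to keep 99% of the active neurons while discarding 99% of the layer, once $\alpha$ is small. If the inputs satisfy a Poincaré inequality, a matrix of rank $O(d/\log(1/\alpha))$ plus a constant number of dictionary terms per neuron does the same, so the saving is also one of FLOPs. In both cases the optimal trade-off is given by a bivariate normal probability: no layer is harder to predict than a Gaussian one. The main tool is a central limit theorem that assumes only second moments of the weights and the data.

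## 1 Introduction

Both the FFN and the attention mechanism of a Transformer compare a query with a large set of keys. In trained models, few of these comparisons matter for any one token. In ReLU networks this is the *lazy neuron* phenomenon (Li et al., 2023), and in newer models it is enforced by top-$k$ masking. Once the active entries are known, the values attached to the other keys can be skipped. Finding the active entries, however, seems to require every score.

*Low-cost predictors* address this by selecting candidates from a low-rank or quantized computation, and scoring only those candidates (Liu et al., 2023; Song et al., 2024; Yerram et al., 2024; Ribar et al., 2024). The Spark Transformer (You et al., 2025) starts from the premise that sparsity does not help with the key matrix of a standard FFN. It therefore changes the architecture so that part of the query decides which neurons fire. Behind all these designs lies a question about the layers themselves:

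> *Is every sparse layer predictable, whatever its weights and its data, and at what cost?*

Three difficulties stand in the way. ***(Challenge #1)*** *Rare scores need not be outliers.* A random projection detects scores lying many standard deviations above the mean, but an arbitrarily sparse layer can have all its thresholds within $\sqrt2$ standard deviations. ***(Challenge #2)*** *Trained scores have no known distribution.* You et al. analyze their statistical top-$k$ operator for i.i.d. Gaussian scores, and support this model after training by measurement. ***(Challenge #3)*** *Neurons and tokens are heterogeneous.* Even if every score were Gaussian, the variances and firing rates could vary arbitrarily.

**Contributions.** This paper answers the question for layers whose width is large compared with their dimension.

Our main result is a **universal predictor** (Theorem 2.1). For every layer and every input distribution, a sketch of the token with $\frac d2\log\frac1{1-\rho^2}$ nats predicts the active set as well as a $\rho$-correlated copy predicts a Gaussian score. For inputs with a Poincaré inequality, a **linear predictor** of rank $\rho^2d$ with a sparse correction has the same guarantee (Theorem 2.2). A **matching lower bound** shows that both results are optimal, including their constants (Theorem 2.3). Table 1 gives some values.

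The tool behind these results is a **Gaussian residual theorem** (Theorem 3.1). Every key matrix splits into a cheap part and a residual. For every input distribution, the residual scores are nearly Gaussian and independent of the cheap part, given an arbitrarily small amount of information per coordinate of the token. This resolves *Challenges #1 and #2*, because a Gaussian score is rarely active only if its threshold is far out in the tail. *Challenge #3* is resolved by a convexity argument (Lemma 3.3).

| Active fraction $\alpha$ | Relative rank $\rho^2$ | Selected fraction $\beta$ | Worst-case recall |
|---|---|---|---|
| 8% | 0.44 | 8% | 0.41 |
| 8% | 0.44 | 50% | 0.94 |
| $10^{-3}$ | 0.50 | 10% | 0.93 |
| $10^{-6}$ | 0.25 | 10% | 0.91 |

*Table 1: Approximate values of the optimal worst-case recall given by Theorems 2.2 and 2.3. The first two rows use the sparsity and rank of Spark FFN.*

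The results have two limits. The required ratio of width to dimension is a constant that we do not make explicit. Also, Theorem 2.1 bounds the information in the sketch and not the time needed to decode it.

## 2 Low-Cost Predictors

This section defines layers and predictors and states the main results. All proofs are in Appendix A. Logarithms are natural.

### 2.1 Layers and Predictors

A *layer* consists of keys $w_1,\dots,w_N\in\mathbb R^d$, thresholds $b_1,\dots,b_N$, and a random input $q\in\mathbb R^d$. We draw a neuron $j$ uniformly and independently of $q$. Any other distribution of neurons with $\mathbb E|w_j|^2<\infty$ is also allowed. We fix the scale by $\mathbb E\langle w_j,q\rangle^2\le1$, and call the layer *$\alpha$-sparse* if

$$\Pr\big(\langle w_j,q\rangle>b_j\big)\le\alpha .$$

This covers a ReLU layer directly. Exact and statistical top-$k$ use a threshold that depends on $q$, and are covered by appending that threshold to $q$ as a coordinate. An attention head with a fixed context is a layer whose keys are those of the context.

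A family of vectors $(u_j)$ has *complexity $(r,m,s)$* if there are a subspace $V$ of dimension at most $r$ and a *dictionary* of at most $m$ vectors, called atoms, such that

$$u_j\in V+\operatorname{span}(\text{at most } s \text{ atoms})\quad\text{for every } j .$$

All the numbers $\langle u_j,q\rangle$ can then be computed in $2(r+m)d+2(r+s)N$ FLOPs, compared with $2dN$ for the true scores. So complexity $(\varepsilon d,Cd,C)$ costs a fraction $\varepsilon+o(1)$ of the layer when $d$ and $N/d$ are large.

A *sketch* is a randomized function $U$ of $q$, and its *size* is the mutual information $I(q;U)$. With shared randomness, this is the expected length of an encoding of $U$, up to a logarithmic term (Li and El Gamal, 2018). A *predictor* is a rule of the form

$$\text{select neuron } j\iff\langle u_j,q\rangle>t_j(U). \tag{1}$$

It may use shared randomness, which we count as part of $U$. Its *budget* is $\Pr(j\text{ is selected})$, and its *$\varepsilon$-miss rate* is

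$$\Pr\big(\langle w_j,q\rangle>b_j+\varepsilon\ \text{ and } j\text{ is not selected}\big).$$

The slack excuses only neurons whose ReLU or soft-thresholded output is at most $\varepsilon$.

Let $\Phi$ be the standard normal distribution function and $Q=\Phi^{-1}$. For standard normal $G,G'$ with correlation $\rho$, define

$$\operatorname{Miss}_\rho(\alpha,\beta)\stackrel{\rm def}{=}\Pr\big(G>Q(1-\alpha),\ G'\le Q(1-\beta)\big). \tag{2}$$

### 2.2 Arbitrary Inputs

**Theorem 2.1.** *For all $\alpha,\beta,\rho,\varepsilon\in(0,1)$ there is a constant $C$ with the following property. Every $\alpha$-sparse layer, of any dimension $d$ and any width, has a predictor of complexity $(\varepsilon d,Cd,C)$ with a sketch of size at most*

$$\Big(\tfrac12\log\tfrac1{1-\rho^2}+\varepsilon\Big)d,$$

*whose budget is at most $\beta+\varepsilon$ and whose $\varepsilon$-miss rate is at most $\operatorname{Miss}_\rho(\alpha,\beta)+\varepsilon$.*

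To see the effect of sparsity, fix $\beta,\delta<1/2$ and take

$$\rho=\frac{Q(1-\beta)+Q(1-\delta)}{Q(1-\alpha)}, \tag{3}$$

which is below $1$ for small $\alpha$. Write $G'=\rho G+\sqrt{1-\rho^2}\,G''$. The event in (2) forces $G''\le-Q(1-\delta)$, so $\operatorname{Miss}_\rho(\alpha,\beta)\le\delta\alpha$. Since $Q(1-\alpha)^2\sim2\log(1/\alpha)$, the sketch has size

$$O\!\left(\frac{\log(1/\beta\delta)}{\log(1/\alpha)}\right)\cdot d .$$

### 2.3 Concentrated Inputs

We call $q$ *$\kappa$-Poincaré* if its covariance $\Sigma$ is invertible and $\operatorname{Var}f(q)\le\kappa\,\mathbb E\langle\nabla f(q),\Sigma\nabla f(q)\rangle$ for all smooth $f$. Every nondegenerate Gaussian has $\kappa=1$. The output of an $L$-Lipschitz network on standard Gaussian noise has $\kappa\le L^2/\lambda_{\min}(\Sigma)$. Every log-concave distribution has $\kappa=O(1)$ by the recent proofs of the KLS conjecture (Bizeul et al., 2026; Balasubramanian and Kasiviswanathan, 2026). For such inputs no sketch is needed.

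**Theorem 2.2.** *For all $\alpha,\beta,\rho,\varepsilon\in(0,1)$ and $\kappa\ge1$ there is a constant $C$ with the following property. Every $\alpha$-sparse layer with a $\kappa$-Poincaré input has a predictor $\langle u_j,q\rangle>t_j$ of complexity $(\lceil\rho^2d\rceil,Cd,C)$ whose budget is at most $\beta+\varepsilon$ and whose $\varepsilon$-miss rate is at most $\operatorname{Miss}_\rho(\alpha,\beta)+\varepsilon$. The $u_j$ and $t_j$ are drawn once, independently of $q$, and the probabilities include this draw.*

**FLOPs per Token.** Running the predictor and then scoring the selected neurons costs, in expectation, a fraction

$$\rho^2+\beta+\varepsilon+O(C/d+Cd/N)$$

of the $2dN$ FLOPs of the key matrix. Take $\beta=1/\log(1/\alpha)$ in (3). For any fixed recall, a wide layer then costs a fraction $O\big(\log\log(1/\alpha)/\log(1/\alpha)\big)$. Thus sparsity does reduce the cost of the key matrix, for arbitrary weights and with no retraining.

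### 2.4 Optimality

The *Gaussian layer* has $q\sim\mathcal N(0,I_d)$, keys $w\sim\mathcal N(0,I_d/d)$ and threshold $Q(1-\alpha)$. A predictor can always divide its resources unevenly among tokens. To account for this, define

$$\operatorname{Miss}^*(\alpha,\beta,R,\theta)\stackrel{\rm def}{=}\inf\ \mathbb E\operatorname{Miss}_{\rho'}(\alpha,\beta'),\qquad 1-\rho'^2=(1-\theta)e^{-2R'/(1-\theta)},$$

where the infimum is over random pairs $(\beta',R')\in[0,1]\times[0,\infty)$ with $\mathbb E\beta'\le\beta$ and $\mathbb ER'\le R$.

**Theorem 2.3.** *Fix $\alpha,\beta\in(0,1)$, $\theta\in[0,1)$, $R\ge0$ and $C$. On the Gaussian layer, every predictor of complexity $(\theta d,Cd,C)$, sketch size at most $Rd$ and budget at most $\beta$ has $0$-miss rate at least $\operatorname{Miss}^*(\alpha,\beta,R,\theta)-o(1)$ as $d\to\infty$. This holds even if (1) is replaced by an arbitrary function of the key, the sketch, and the projection of $q$ onto the span of $V$ and that key's atoms.*

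For $R=0$ the bound equals $\operatorname{Miss}_{\sqrt\theta}(\alpha,\beta)$, since (2) is convex and decreasing in $\beta$. This matches Theorem 2.2. As $\theta\to0$, the bound is what Theorem 2.1 achieves when its parameters $(\beta,\rho)$ are drawn at random. Hence the Gaussian layer is the worst case in both settings.

**Necessity of the dictionary.** Let $q$ consist of $d/2$ independent uniform points $q_i$ on a circle of radius $\sqrt2$. Let each key be a random unit vector in one of the $d/2$ planes, with threshold $\sqrt2\cos(\pi\alpha)$. This layer is $\alpha$-sparse.

Suppose a sketch alone finds half of the active neurons with budget $\beta$. Conditioning on activity changes the law of $(w,U)$ by a relative entropy of at most $\frac2d\sum_iI(q_i;U)\le\frac2dI(q;U)$. It also raises the probability of selection from $\beta$ to $1/2$. Therefore $I(q;U)\ge\frac d4\log\frac1{4\beta}$, however small $\alpha$ is.

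## 3 Gaussian Residuals

This section presents the two components of the predictors: a decomposition of the keys, and a rule for selecting neurons. We write $d_{\rm BL}$ for the largest difference in expectation over $1$-Lipschitz functions with values in $[0,1]$.

### 3.1 Key Decomposition

**Theorem 3.1.** *For every $\xi\in(0,1)$ there is a constant $C$ such that every family of keys can be written as $w_j=u_j+v_j$, with $(u_j)$ of complexity $(\xi d,Cd,C)$, so that the following holds. For every input $q$ with $\mathbb E\langle w_j,q\rangle^2\le1$, there is a sketch $Y$ of size at most $\xi d$ such that*

$$\mathbb E\,d_{\rm BL}\Big(\operatorname{Law}\big(\langle u_j,q\rangle,\langle v_j,q\rangle\,\big|\,j,Y\big),\ \operatorname{Law}\big(\langle u_j,q\rangle\,\big|\,j,Y\big)\otimes\mathcal N(\mu_j,\sigma_j^2)\Big)\le\xi .$$

*Here $\mu_j$ and $\sigma_j^2$ are the mean and variance of $\langle v_j,q\rangle$ given $(j,Y)$.*

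The decomposition depends only on the keys, and $Y$ is simply a copy of $q$ with heavy Gaussian noise. The idea of the proof is as follows. A failure of Gaussianity along many spread-out directions yields a nonlinear estimator of $q$ that tolerates far more noise than $Y$ contains. A slightly better observation would then reveal much more about $q$. This cannot happen at most noise levels, because the total variance available is bounded.

For Poincaré inputs the conditioning can be removed.

**Lemma 3.2.** *For all $\kappa$ and $\xi>0$ there is a constant $C$ with the following property. If $q$ is $\kappa$-Poincaré with mean $0$ and covariance $I$, there is a dictionary of at most $Cd$ atoms such that every unit vector has an orthogonal decomposition $u+v$, with $u$ in the span of at most $C$ atoms, and*

$$d_{\rm BL}\big(\operatorname{Law}(\langle u,q\rangle,\langle v,q\rangle),\ \operatorname{Law}(\langle u,q\rangle)\otimes\mathcal N(0,|v|^2)\big)\le\xi .$$

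### 3.2 Selection

After the decomposition, a score is a known part $A$ plus a nearly Gaussian part $B$. We next obtain a noisy estimate $\hat B$ of $B$. Put $\bar\rho=\sqrt{1-\rho^2}$ and $\lambda=\bar\rho/\rho$.

**Lemma 3.3.** *For all $\alpha,\beta,\rho,\varepsilon\in(0,1)$ there is $\xi>0$ with the following property. Let $b,\mu$ and $\sigma\ge0$ be measurable with respect to a $\sigma$-field $\mathcal H$. Suppose that the law of $(A,B,\hat B)$ given $\mathcal H$ is within expected $d_{\rm BL}$-distance $\xi$ of that of*

$$\big(A',\ \mu+\sigma G,\ \mu+\sigma(G+\lambda Z)\big), \tag{4}$$

*where $G,Z$ are independent standard normals, independent of $(\mathcal H,A')$. If $\Pr(A+B>b)\le\alpha$, then there is a threshold $t$, depending only on $\mathcal H$ and independent randomness, such that*

$$\Pr(A+\rho^2\hat B>t)\le\beta+\varepsilon,\qquad \Pr(A+B>b+\varepsilon,\ A+\rho^2\hat B\le t)\le\operatorname{Miss}_\rho(\alpha,\beta)+\varepsilon .$$

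**Relation to statistical top-$k$.** The rule selects a neuron when the posterior mean of its score, plus a fixed multiple of the posterior standard deviation, exceeds its threshold. This is the mean-plus-deviation formula of You et al. (2025), applied to each neuron's residual. Theorem 3.1 shows that in this form the Gaussian model remains valid whatever training does to the weights.

### 3.3 Comparison with Related Central Limit Theorems

The theorems of Sudakov (1978) and Diaconis and Freedman (1984), and the uniform bounds of Bartl and Mendelson (2026), concern random directions. They describe a layer at initialization. Jiang et al. (2019) treat the inner product of two log-concave vectors, and Goldt et al. (2021) allow fixed weights when the data come from a one-layer generator. Theorem 3.1 restricts neither side, and its conclusion holds conditionally on the whole key.

The proofs borrow several ideas. Conditioning on a weak observation to remove correlations is the pinning method (Montanari, 2008), used here in its Gaussian form (Eldan, 2020; El Alaoui and Montanari, 2022). That form controls the conditional covariance, whereas we need the conditional law. We split the keys by matching pursuit (Mallat and Zhang, 1993) and an energy increment (Frieze and Kannan, 1999), and test Gaussianity by Stein's identity for characteristic functions (Tikhomirov, 1980). Lemma 3.2 uses the duality between cumulants and Appell polynomials that appears in the KLS proofs cited above, and a kernel modeled on the measurement of Hausladen and Wootters (1994). The convexity in Lemma 3.3 is closely related to a Hessian computation of Mossel and Neeman (2015).

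## 4 Discussion and Related Work

This paper shows that predictability follows from sparsity, at a rate set by the Gaussian layer. We now relate this to the design of sparse models.

### 4.1 Why do fitted predictors work?

The predictors of Liu et al. (2023), Song et al. (2024) and Yerram et al. (2024) are supported by experiments. Serbin et al. (2026) bound the error of a low-rank predictor through the spectral error of its weights, which is small only for nearly low-rank keys. Guarantees from random projection (Gao and Long, 2023) depend on the gap between a score and the threshold. For similarity queries, Ingber et al. (2015) show that Gaussian sources need the highest rate among i.i.d. sources of a given variance. Our results fix the firing rate in place of the variance and drop independence. To our knowledge, they are the first guarantees that depend on sparsity alone.

### 4.2 Should the predictor be trained in?

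The saving that sparsity guarantees is only logarithmic in $1/\alpha$. At the sparsity, rank and budget of Spark FFN, a predictor fitted to a Gaussian layer recalls about 41% of the active neurons. Spark's own predictor is exact by construction. Likewise, Wong et al. (2026) show that logarithmic rank suffices for a fixed number of active experts when the router may be designed freely. Savings beyond Theorem 2.3 must therefore come from structure in the weights or the data, which training the predictor into the model supplies.

### 4.3 Towards practical widths?

Our constants come from compactness arguments, so the theorems make no numerical claim about a layer with $N/d=6$. They are closer to the regime of very wide FFNs and long contexts. We do not know whether $C$ can be polynomial in $1/\varepsilon$, or how far beyond Poincaré inputs the thresholds $t_j(U)$ can be computed cheaply.

## Appendix A Proofs

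Sections A.1–A.3 prove the results of Section 3. Section A.4 derives the two predictors, and Section A.5 proves the lower bound. We write $\mathbb E_j$ for the average over neurons, and $j'$ for an independent copy of $j$.

### A.1 Proof to Theorem 3.1

Restrict to the span of the keys and change coordinates so that $\mathbb E_jw_jw_j^\top=I/d$. Then $\mathbb E_j|w_j|^2=1$ and $\mathbb E|q|^2\le d$.

Let $Y_\tau=\tau q+W_\tau$, where $W$ is an independent Brownian motion. Write $\mathbb E_\tau$ for conditional expectation given the path up to time $\tau$, $\Sigma_\tau$ for the conditional covariance of $q$, and $\bar q=q-\mathbb E_\tau q$. The conditional law of $q$ depends on the path only through $Y_\tau$. For $\tau\le2\xi$ we have $I(q;Y_\tau)\le\frac d2\log(1+\tau)\le\xi d$. It therefore suffices to prove the bound on average over $\tau$ uniform in $[\xi,2\xi]$. From now on $\mathbb E$ includes this average.

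For a fixed vector $a$, a fixed square-integrable function $f$ of $q$, and $h>0$,

$$\mathbb E\,a^\top\Sigma_\tau a\le\frac{|a|^2}{\xi},\qquad\mathbb E|\Sigma_\tau a|^2\le\frac{|a|^2}{\xi^2},\qquad\mathbb E|\mathbb E_{\tau+h}f-\mathbb E_\tau f|^2\le\frac h\xi\,\mathbb E|f|^2. \tag{A.1}$$

The first bound holds at every $\tau\ge\xi$, by comparison with the estimator $\langle a,Y_\tau\rangle/\tau$. For the second, the filtering equation states that $d(\mathbb E_\tau q)=\Sigma_\tau\,d\widetilde W_\tau$ for a Brownian motion $\widetilde W$ (see El Alaoui and Montanari, 2022). By Itô's isometry, the expected integral of $|\Sigma_\tau a|^2$ over $[\xi,2\xi]$ is at most $\mathbb E\,a^\top\Sigma_\xi a$. The third follows by integrating the increments of the nondecreasing function $\tau\mapsto\|\mathbb E_\tau f\|_2^2$.

**Lemma A.1.** *Let $\Gamma\ge1$. Let $(v_j)$ and $(z_j)$ be fixed families of vectors of norm at most $\Gamma$, with $\mathbb E_jv_jv_j^\top\preceq\Gamma I/d$ and $\mathbb E_jz_jz_j^\top\preceq\Gamma I/d$. Put $e_j=e^{\mathrm i\langle z_j,q\rangle}$ and*

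$$\eta=d\,\mathbb E_{j,j'}|\langle v_j,v_{j'}\rangle|\langle z_j,z_{j'}\rangle^2,\qquad D_j=\mathbb E_\tau[\langle v_j,\bar q\rangle e_j]-\mathrm i\,(v_j^\top\Sigma_\tau z_j)\,\mathbb E_\tau e_j .$$

*Then for every $h\in(0,1)$,*

$$\mathbb E|D_j|\le C_{h,\Gamma}\sqrt\eta+4\Gamma^2\sqrt{h/\xi}.$$

*Proof.* Choose $c_j$ of modulus one, known at time $\tau$, with $c_jD_j=|D_j|$. Define

$$H=\mathbb E_j\,c_je_jv_jz_j^\top,\qquad\hat H=\mathbb E_\tau H,\qquad\Psi=\mathbb E_j\,c_je_jv_j-\mathrm i\hat H\bar q .$$

Then $\mathbb E|D_j|=\mathbb E\,\bar q^\top\Psi$. By Cauchy–Schwarz, $|\mathbb E_jc_je_jv_j|\le\sqrt{\Gamma/d}$ and $\|H\|_{\rm op}\le\Gamma/d$. Hence $\|\Psi\|_2\le2\Gamma/\sqrt d$. We show that $\Psi$ is almost known at time $\tau+h$.

*Estimating $e_j$.* For a step $g\in\{h,h^2\}$, write $(Y_{\tau+g}-Y_\tau)/g=q+Z/\sqrt g$. Here $Z$ is standard normal and independent of $q$ and of the path up to $\tau$. Put

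$$\ell_j=\mathrm i\langle z_j,Z\rangle/\sqrt g,\qquad\omega_j=\exp\big(\ell_j+|z_j|^2/2g\big).$$

Then $e_j\omega_j$ is known at time $\tau+g$. With $x=\langle z_j,z_{j'}\rangle/g$, Gaussian integration gives

$$\mathbb E_Z(\omega_j-1)\overline{(\omega_{j'}-1)}=e^x-1,\qquad\mathbb E_Z(\omega_j-1-\ell_j)\overline{(\omega_{j'}-1-\ell_{j'})}=e^x-1-x. \tag{A.2}$$

In absolute value these are at most $C_{h,\Gamma}|\langle z_j,z_{j'}\rangle|$ and $C_{h,\Gamma}\langle z_j,z_{j'}\rangle^2$, respectively.

*Concentration of $H$.* Take $g=h^2$. By the first identity in (A.2), the estimator $\mathbb E_jc_je_j\omega_jv_jz_j^\top$ of $H$ has mean squared Frobenius error at most $C_{h,\Gamma}\eta/d$. The same bound therefore holds for the best estimator, $\mathbb E_{\tau+h^2}H$. Next, for any scalars $y_j$,

$$\|\mathbb E_jy_jv_jz_j^\top\|_F^2\le\mathbb E_j\Big[|y_j|^2\,\mathbb E_{j'}|\langle v_j,v_{j'}\rangle\langle z_j,z_{j'}\rangle|\Big]\le\frac{\Gamma^3}d\,\mathbb E_j|y_j|^2 .$$

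Apply this with $y_j=c_j(\mathbb E_{\tau+h^2}e_j-\mathbb E_\tau e_j)$ and use (A.1). By orthogonality of martingale increments,

$$d\,\mathbb E\|H-\hat H\|_F^2\le C_{h,\Gamma}\,\eta+\Gamma^3h^2/\xi. \tag{A.3}$$

*Estimating $\Psi$.* Now take $g=h$. The vector

$$\widetilde\Psi=\mathbb E_j\,c_je_j\omega_jv_j-\mathrm i\hat H(\bar q+Z/\sqrt h)$$

is known at time $\tau+h$, and

$$\widetilde\Psi-\Psi=\mathbb E_j\,c_je_j(\omega_j-1-\ell_j)v_j+\mathrm i(H-\hat H)Z/\sqrt h .$$

Since $Z$ is independent of $H-\hat H$, the second identity in (A.2) and (A.3) give

$$d\,\|\widetilde\Psi-\Psi\|_2^2\le C_{h,\Gamma}\,\eta+2\Gamma^3h/\xi .$$

Finally, write $\bar q=(q-\mathbb E_{\tau+h}q)+(\mathbb E_{\tau+h}q-\mathbb E_\tau q)$. The first part is orthogonal to $\widetilde\Psi$ and has $L^2$ norm at most $\sqrt d$. The second has norm at most $\sqrt{dh/\xi}$ by (A.1). Therefore

$$\mathbb E\,\bar q^\top\Psi\le\sqrt d\,\|\widetilde\Psi-\Psi\|_2+\sqrt{dh/\xi}\,\|\Psi\|_2\le C_{h,\Gamma}\sqrt\eta+4\Gamma^2\sqrt{h/\xi}.\qquad\square$$

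**Lemma A.2.** *For all $\xi,L>0$ there are $T\ge1$ and $\zeta>0$ with the following property. Let $(A,B)$ be centered, with $\mathbb EA^2+\mathbb EB^2\le L$ and $|\mathbb EAB|\le\zeta$. Put $X_t=t_1A+t_2B$. If*

$$\big|\mathbb E[Be^{\mathrm iX_t}]-\mathrm i\,\mathbb E[BX_t]\,\mathbb Ee^{\mathrm iX_t}\big|$$

*has average at most $\zeta$ over $t\in[-T,T]^2$, then $\operatorname{Law}(A,B)$ is within $d_{\rm BL}$-distance $\xi/2$ of $\operatorname{Law}(A)\otimes\mathcal N(0,\mathbb EB^2)$.*

*Proof.* Otherwise take counterexamples with $T\to\infty$ and $\zeta T^2\to0$. Along a subsequence, $(A,B)$ converges in law and $\mathbb EB^2\to\sigma^2$. The second moments are bounded, so the characteristic functions and their first derivatives converge pointwise. The limit $\varphi$ satisfies $\partial_2\varphi=-\sigma^2t_2\varphi$, and hence $\varphi(t_1,t_2)=\varphi(t_1,0)e^{-\sigma^2t_2^2/2}$. The two laws thus have the same limit, a contradiction. $\square$

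*Proof of Theorem 3.1.* Take $L=40/\xi^2$, and take $T,\zeta$ from Lemma A.2. Choose an integer $n$ with $12/(\xi\sqrt n)\le\zeta\xi/8$. Put

$$M=4/\sqrt\xi,\qquad\Lambda=2^n/\xi,\qquad\Gamma=10T^2(\Lambda+M).$$

Choose $h$, and then $\gamma>0$, so that the bound of Lemma A.1 with $\eta=2\gamma\Gamma^6$ is at most $\zeta\xi/8$. All these constants depend only on $\xi$.

**Step 1: a nearly optimal approximation.** Say that a family has *level $i$* if it has complexity $(2^i-1)\cdot(d/\Lambda,\ d/\gamma^3,\ M^2/\gamma^2)$. Level $n$ is within the complexity claimed in the theorem.

The infimum of $\mathbb E_j|w_j-u_j|^2$ over families of level $i$ lies in $[0,1]$ and is nonincreasing in $i$. For some $i<n$ it therefore drops by at most $1/n$ at the next level. So there is a family $u^\circ$ of level $i$ whose residual $v^\circ=w-u^\circ$ satisfies $\mathbb E_j|v_j^\circ|^2\le1$ and

$$\mathbb E_j|w_j-u_j'|^2\ge\mathbb E_j|v_j^\circ|^2-2/n\quad\text{for every family } u'\text{ of level } i+1. \tag{A.4}$$

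**Step 2: spreading the residuals.** Call $j$ *good* if $|w_j|\le M$ and $|v_j^\circ|\le M$. A neuron fails to be good with probability at most $2/M^2=\xi/8$. Starting from $v=v^\circ$, we modify only the good residuals.

While some unit vector $a$ has $\Pr(j\text{ good},\ |\langle a,v_j\rangle|>\gamma)>\gamma/d$, make $a$ an atom and project those $v_j$ onto $a^\perp$. Each round lowers $\mathbb E_j|v_j|^2$ by more than $\gamma^3/d$, so there are at most $d/\gamma^3$ rounds. Each good residual changes at most $M^2/\gamma^2$ times.

Next, project the good residuals away from the eigenvectors of $\mathbb E_j[\mathbf 1_{\rm good}v_jv_j^\top]$ with eigenvalue above $\Lambda/d$. There are at most $d/\Lambda$ of these. Call the result $v$, and put $u=w-v$. Then $|v_j|\le|v_j^\circ|$, and for every good $j$,

$$\mathbb E_{j'}[\mathbf 1_{\rm good}v_{j'}v_{j'}^\top]\preceq\Lambda I/d,\qquad\Pr_{j'}\big(j'\text{ good},\ |\langle v_j,v_{j'}\rangle|>M\gamma\big)\le\gamma/d. \tag{A.5}$$

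The second bound holds because $\langle v_j,v_{j'}\rangle$ is unchanged if the last projection is undone on $v_{j'}$ alone.

Both $u$ and $(u+u^\circ)/2$ have level $i+1$. Put $\Delta=v^\circ-v$. The parallelogram law and (A.4) give $\mathbb E_j|\Delta_j|^2\le8/n$. Also $\mathbb E_j|u_j|^2\le4$ and $\mathbb E_j|u_j^\circ|^2\le4$.

**Step 3: the two parts are nearly uncorrelated.** For any matrix $\Sigma$ and scalars $\lambda_j$, the family $u_j^\circ+\lambda_j\Sigma u_j^\circ$ has at most twice the complexity of $u^\circ$. It therefore has level $i+1$. Optimizing each $\lambda_j$ in (A.4) gives

$$\mathbb E_j\frac{\langle v_j^\circ,\Sigma u_j^\circ\rangle^2}{|\Sigma u_j^\circ|^2}\le\frac2n ,$$

with $0/0=0$. Apply this with $\Sigma=\Sigma_\tau$, and write $v^\top\Sigma u=v^{\circ\top}\Sigma u^\circ+v^{\circ\top}\Sigma\Delta-\Delta^\top\Sigma u$. By Cauchy–Schwarz and (A.1),

$$\mathbb E|v_j^\top\Sigma_\tau u_j|\le\frac{2\sqrt{2/n}+\sqrt{8/n}+2\sqrt{8/n}}{\xi}\le\frac{12}{\xi\sqrt n}\le\frac{\zeta\xi}8. \tag{A.6}$$

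**Step 4: Stein's identity.** Fix $t\in[-T,T]^2$ and let $z_j=t_1u_j+t_2v_j=t_1w_j+(t_2-t_1)v_j$. Replace $v_j$ and $z_j$ by zero when $j$ is not good. By (A.5), the hypotheses of Lemma A.1 hold, with

$$\eta\le M\gamma\,\Gamma^3+\gamma\Gamma^6\le2\gamma\Gamma^6 .$$

Hence $\mathbb E[\mathbf 1_{\rm good}|D_j|]\le\zeta\xi/8$ for every such $t$.

Now apply Lemma A.2 to the conditional law of $(\langle u_j,\bar q\rangle,\langle v_j,\bar q\rangle)$. By (A.1), the sum of its variances has expectation at most $5/\xi$. By Markov's inequality, each of the following events has probability at most $\xi/8$:

- $j$ is not good;
- the sum of the variances exceeds $L$;
- the covariance exceeds $\zeta$ in absolute value;
- $j$ is good and the average of $|D_j|$ over $t$ exceeds $\zeta$.

Outside these events the distance in the theorem is at most $\xi/2$, and it is always at most $1$. Its expectation is therefore at most $\xi$. $\square$

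### A.2 Proof to Lemma 3.2

The Poincaré inequality gives unit marginals of $q$ exponential tails depending only on $\kappa$. Let $T_p$ be the $p$-th cumulant tensor of $q$.

**Step 1: cumulants are bounded operators.** Define the Appell tensors $P_k$ by

$$\frac{e^{\langle y,x\rangle}}{\mathbb Ee^{\langle y,q\rangle}}=\sum_{k\ge0}\frac{\langle P_k(x),y^{\otimes k}\rangle}{k!}.$$

For a symmetric $k$-tensor $X$, put $f_X=\langle X,P_k\rangle$. Comparing coefficients gives, for $k\ge1$,

$$\mathbb Ef_X(q)=0,\qquad\partial_af_X=kf_{X(a,\cdot)},\qquad\mathbb E[\langle a,q\rangle f_X(q)]=\langle T_{k+1},a\otimes X\rangle .$$

Applying the Poincaré inequality $k$ times yields $\mathbb Ef_X^2\le\kappa^k(k!)^2\|X\|_F^2$. Consequently,

$$\|T_p(a,\cdot)\|_F\le K_p|a|,\qquad K_p=\kappa^{(p-1)/2}(p-1)!. \tag{A.7}$$

**Step 2: averaging over incoherent directions.** Let $v_1,\dots,v_n$ be unit vectors whose pairwise inner products are at most $\gamma$ in absolute value. Let $|z_j|\le1$ and $p\ge3$. We claim that

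$$\mathbb E_j|T_p(v_j,z_j,\dots,z_j)|\le pK_p\sqrt{2\Big(\sqrt{2\gamma}+\frac d{\gamma n}\Big)}. \tag{A.8}$$

Let $c_j$ be the sign of the $j$-th term, and let $\Omega=\mathbb E_j(v_jv_j^\top+z_jz_j^\top)$. Put

$$\phi(t)=\mathbb E_j\,c_jT_p(e^{-t\Omega}v_j,e^{-t\Omega}z_j,\dots,e^{-t\Omega}z_j).$$

Then $\phi(0)$ is the left side of (A.8), and $\phi(\infty)=0$. The derivative $\phi'(t)$ is a sum of $p$ terms, one for each argument. By (A.7), each is at most $K_p\|\Omega e^{-t\Omega/2}\|_F\|X_t\|_F$ in absolute value. Here $X_t$ is the signed average of the tensor products of the arguments, with $e^{-t\Omega/2}$ in place of $e^{-t\Omega}$ on the differentiated one.

Expand $\|X_t\|_F^2$. Keep the factor from $v$ and two of the factors from $z$, and bound the others by $1$. For some $k\in\{1,2\}$ this gives

$$\|X_t\|_F^2\le\mathbb E_{j,j'}|v_j^\top e^{-kt\Omega}v_{j'}|\,Z_t(j,j'),\qquad Z_t(j,j')=\sum_{l=1}^2(z_j^\top e^{-lt\Omega}z_{j'})^2 .$$

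Since $\mathbb E_jz_jz_j^\top\preceq\Omega$,

$$\int_0^\infty\mathbb E_{j,j'}Z_t\,dt\le1,\qquad\int_0^\infty\mathbb E_j\max_{j'}Z_t\,dt\le\mathbb E_j\,z_j^\top\Omega^+z_j\le d .$$

A signed sum of $m$ of the $v_{j'}$ has squared norm at most $m+m^2\gamma$. Hence a vector in the unit ball has inner product above $\sqrt{2\gamma}$ in absolute value with fewer than $1/\gamma$ of them. It follows that $\int_0^\infty\|X_t\|_F^2\,dt\le\sqrt{2\gamma}+d/(\gamma n)$. Also $\int_0^\infty\|\Omega e^{-t\Omega/2}\|_F^2\,dt=\operatorname{tr}\Omega\le2$. Cauchy–Schwarz in $t$ proves (A.8).

**Step 3: the dictionary.** Fix $p_0\ge3$ and $\zeta>0$. Call a unit vector $v$ *exceptional* if $|T_p(v,z,\dots,z)|>\zeta$ for some $3\le p\le p_0$ and $|z|\le1$. For $\gamma$ small in terms of $\kappa,p_0,\zeta$, applying (A.8) for each $p$ shows that a family of exceptional vectors with pairwise inner products at most $\gamma$ in absolute value has at most $Cd$ members. Take a maximal such family as the dictionary.

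Given a unit vector $w$, choose atoms one at a time. Let $u$ be the projection of $w$ onto the span of the chosen atoms, and let $v=w-u$. Add an atom $a$ whenever $|\langle a,v\rangle|>\gamma\zeta$. This stops after at most $(\gamma\zeta)^{-2}$ steps. At that point either $|v|\le\zeta$, or $v/|v|$ is not exceptional by maximality. In both cases

$$|T_p(v,z,\dots,z)|\le K_{p_0}\zeta\qquad\text{for } 3\le p\le p_0,\ |z|\le1. \tag{A.9}$$

Suppose the lemma fails for every choice of $p_0$ and $\zeta$. Take counterexamples with $p_0\to\infty$ and $K_{p_0}\zeta\to0$. The tails are uniformly exponential, so along a subsequence $(\langle u,q\rangle,\langle v,q\rangle)$ converges in law with all its moments, and $|v|^2\to\sigma^2$.

Apply (A.9) with $z=t_1u+t_2v$, and use $u\perp v$. The cumulant generating function of the limit, which is analytic near $0$, then has $t_2$-derivative $\sigma^2t_2$. So the second coordinate of the limit is $\mathcal N(0,\sigma^2)$ and independent of the first, a contradiction. $\square$

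### A.3 Proof to Lemma 3.3

**Smoothing.** Let $G_0,Z_0$ be fresh standard normals, and choose $\sigma_0>0$ with $\Pr(\sigma_0|G_0|>\varepsilon/2)\le\varepsilon/4$. Add $\sigma_0G_0$ to $B$ and $\sigma_0(G_0+\lambda Z_0)$ to $\hat B$. The second change can be absorbed into the threshold $t$. In the ideal model (4), these changes only replace $\sigma^2$ by $\sigma^2+\sigma_0^2$. We keep the same notation for the modified variables.

Let $\mathcal A=\{A+B>b+\varepsilon/2\}$. It has probability at most $\alpha+\varepsilon/4$. Up to probability $\varepsilon/4$, it contains the event that the original score exceeds $b+\varepsilon$. For an $\mathcal H$-measurable $t$, let $\mathcal S=\{A+\rho^2\hat B>t\}$.

Averaged over $(G_0,Z_0)$, the indicators of $\mathcal A$, $\mathcal S$ and $\mathcal A\setminus\mathcal S$ are Lipschitz functions of the original triple, with a constant depending only on $\sigma_0$ and $\rho$. For small $\xi$, their probabilities are thus within $\varepsilon/4$ of those in the ideal model. In particular, the ideal probability $\alpha'$ of $\mathcal A$ is at most $\alpha+\varepsilon/2$.

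The function (2) is nondecreasing and $1$-Lipschitz in $\alpha$. It therefore suffices to find $t$ for which, in the ideal model, $\Pr(\mathcal S)=\beta$ and $\Pr(\mathcal A\setminus\mathcal S)\le\operatorname{Miss}_\rho(\alpha',\beta)$.

**The ideal model.** Put

$$p=\Phi\Big(\frac{A'+\mu-b-\varepsilon/2}\sigma\Big),\qquad G'=\rho(G+\lambda Z).$$

Then $\mathbb Ep=\alpha'$, the pair $(G,G')$ has correlation $\rho$ and is independent of $p$, and $\mathcal A=\{G>-Q(p)\}$. The probability of $\mathcal A$ given $(p,G')$ is

$$\pi=\Phi\big((Q(p)+\rho G')/\bar\rho\big),$$

which has a continuous distribution on $(0,1)$. Choose $y$ with $\Pr(\pi>y)=\beta$, and set $\mathcal S=\{\pi>y\}$. This event has the required form, since it reads

$$A'+\mu+\rho^2(\hat B-\mu)-\sigma\bar\rho\,Q(y)>b+\varepsilon/2 .$$

For fixed $p$, define

$$\psi(p)=\mathbb E_{G'}(\pi-y)_+=\max_c\big\{\Pr(G>-Q(p),\,G'>c)-y\Pr(G'>c)\big\}.$$

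The maximum is attained at $c=(\bar\rho\,Q(y)-Q(p))/\rho$. By the envelope theorem,

$$\psi'(p)=\Pr\big(G'>c\mid G=-Q(p)\big)=\Phi\Big(\frac{\bar\rho\,Q(p)-Q(y)}\rho\Big).$$

This is increasing in $p$, so $\psi$ is convex. By Jensen's inequality and the choice $c=Q(1-\beta)$,

$$\Pr(\mathcal A\cap\mathcal S)=\mathbb E\psi(p)+y\beta\ge\psi(\alpha')+y\beta\ge\alpha'-\operatorname{Miss}_\rho(\alpha',\beta).\qquad\square$$

### A.4 Proofs to Theorems 2.1 and 2.2

*Proof of Theorem 2.1.* Apply Theorem 3.1 with a sufficiently small $\xi\le\varepsilon$. Let $\Sigma_Y=\operatorname{Cov}(q\mid Y)$, and put

$$Y'=q+\lambda\Sigma_Y^{1/2}Z',\qquad Z'\sim\mathcal N(0,I_d).$$

The Gaussian maximizes entropy for a given covariance, so

$$I(q;Y'\mid Y)\le\frac d2\log(1+\lambda^{-2})=\frac d2\log\frac1{1-\rho^2}.$$

Thus $U=(Y,Y')$ has the claimed size.

Let $\mathcal H$ be generated by $(j,Y)$, and put $A=\langle u_j,q\rangle$, $B=\langle v_j,q\rangle$ and $\hat B=\langle v_j,Y'\rangle$. Given $(\mathcal H,q)$, the difference $\hat B-B$ is exactly $\mathcal N(0,\lambda^2\sigma_j^2)$. Hence the hypothesis of Lemma 3.3 holds with distance $\sqrt2\,\xi$. The resulting rule $\langle u_j,q\rangle>t-\rho^2\langle v_j,Y'\rangle$ has the form (1). $\square$

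*Proof of Theorem 2.2.* Absorb the mean of $q$ into the thresholds, and change coordinates so that $\Sigma=I$. Then $\mathbb E_j|w_j|^2\le1$. If $d$ is bounded, take a basis as the dictionary and compute the scores exactly. So assume that $d$ is large.

Apply Lemma 3.2 to the direction of each key to write $w_j=u_j+v_j$. Rescaling multiplies the distance by at most $1+|w_j|$, so its average is at most $2\xi$. Let $P$ be a uniformly random orthogonal projection of rank $r=\lceil\rho^2d\rceil$. Put

$$A=\langle u_j,q\rangle,\qquad B=\langle v_j,q\rangle,\qquad\hat B=\rho^{-2}\langle Pv_j,q\rangle .$$

By rotation invariance, $Pq=aq+\sqrt{a(1-a)}\,|q|\,\vartheta$. Here $a\sim\operatorname{Beta}(r/2,(d-r)/2)$ and $\vartheta$ is a uniform unit vector in $q^\perp$, and the two are independent given $q$.

As $d\to\infty$, we have $a\to\rho^2$ in probability. Also $|q|^2/d\to1$, because $\operatorname{Var}|q|^2\le4\kappa d$. The component of $v_j$ along $q$ has length $|B|/|q|$, which is $o(|v_j|)$ in probability. Therefore $(A,B,\hat B)$ is within distance $(1+|w_j|)\,o(1)$ of $(A,B,B+\lambda|v_j|Z)$, where $Z$ is an independent standard normal and the $o(1)$ depends only on $d,\kappa,\rho$.

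Lemma 3.3 now applies, with $\mathcal H$ generated by $j$, $\mu=0$ and $\sigma=|v_j|$. Its rule is $\langle u_j+Pv_j,q\rangle>t_j$, and the family $(u_j+Pv_j)$ has complexity $(r,Cd,C)$. $\square$

### A.5 Proof to Theorem 2.3

We use two known inequalities.

- *Transportation* (Talagrand, 1996). Any law $\nu$ on $\mathbb R^d$ can be coupled with the standard Gaussian at mean squared distance at most $2\,\mathrm{KL}(\nu\,\|\,\mathcal N(0,I))$.
- *Rearrangement* (Baernstein and Taylor, 1976). Let $f,g\ge0$ be integrable on a sphere, and let $k$ be bounded and nondecreasing. Then $\iint f(x)g(y)k(\langle x,y\rangle)\,dx\,dy$ does not decrease when $f$ and $g$ are replaced by equimeasurable nondecreasing functions of the first coordinate.

**Step 1: decoupling the atoms from the key.** Let $J$ record the shared randomness and the set of atoms used by the key $w$. Given the shared randomness, $J$ takes at most $(Cd+1)^C$ values, so $I(w;J)=O(\log d)$.

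Apply the transportation inequality conditionally on $J$. It gives $w'\sim\mathcal N(0,I/d)$, independent of $J$, with $\mathbb E|w-w'|^2=O(\log d/d)$. We build this coupling without reference to $(q,U)$. The score then differs from $\langle w',q\rangle$ by $o(1)$ in $L^2$.

Let $E$ be the span of $V$ and the atoms in $J$, enlarged so that $E^\perp$ has dimension $n=\lfloor(1-\theta)d-C\rfloor$. Let $x$ and $y$ be the directions of the components of $q$ and $w'$ in $E^\perp$. In probability, the score equals

$$\langle w_E',q_E\rangle+\sqrt{(1-\theta)n}\,\langle x,y\rangle+o(1). \tag{A.10}$$

The score is asymptotically standard normal, so dropping the $o(1)$ changes the event of activity only with probability $o(1)$.

**Step 2: rearrangement.** Let $O=(J,U,q_E)$, and condition on $(O,w_E')$. Then $x$ has a density $f_O$ with respect to the uniform law, and $y$ is uniform and independent of $x$. Given also $(x,y)$, the neuron is selected with a probability $g(y)$ that does not depend on $x$. Since $x$ is independent of $q_E$ given $J$,

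$$\mathbb E\int f_O\log f_O=I(x;U\mid q_E,J)\le I(q;U)\le Rd .$$

By (A.10), activity is a nondecreasing function of $\langle x,y\rangle$. Rearranging $f_O$ and $g$ therefore cannot increase the miss rate. It preserves the budget and the entropy bound above. So we may assume that selection depends on $y$ only through its first coordinate $y_1$.

**Step 3: the bivariate problem.** In the rearranged model, condition on $(O,x)$. Let $\beta_O$ be the conditional probability of selection. The vector $\sqrt n\,(y_1,\langle x,y\rangle)$ is within $o(1)$ in total variation of $(G_1,\ x_1G_1+\sqrt{1-x_1^2}\,G_2)$, uniformly in $x$, for independent standard normals $G_1,G_2$. The term $\langle w_E',q_E\rangle$ is an independent centered normal with variance $|q_E|^2/d\to\theta$.

Up to $o(1)$, the score is thus $\rho'G'+\sqrt{1-\rho'^2}\,G_2$, where

$$1-\rho'^2=(1-\theta)(1-x_1^2),$$

$G'$ is standard normal, and $G_2$ is independent of $G'$ and the selection. Among such selections of probability $\beta_O$, the best is $\{G'>Q(1-\beta_O)\}$, by the Neyman–Pearson lemma. The miss rate is therefore at least $\mathbb E\operatorname{Miss}_{\rho'}(\alpha,\beta_O)-o(1)$, and $\mathbb E\beta_O\le\beta$.

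Under the uniform law, $x_1$ has density $c_n(1-x_1^2)^{(n-3)/2}$ on $[-1,1]$, with $c_n\le\sqrt n$. The variational formula for relative entropy gives

$$\frac{n-3}2\,\mathbb E\log\frac1{1-x_1^2}\le Rd+\log(2\sqrt n).$$

So $R'=\frac{1-\theta}2\log\frac1{1-x_1^2}$ has mean at most $R+o(1)$, and $1-\rho'^2=(1-\theta)e^{-2R'/(1-\theta)}$.

Finally, take a weak limit point of $(\beta_O,x_1)$ in the compact set $[0,1]\times[-1,1]$. By Fatou's lemma, the limit is feasible in the definition of $\operatorname{Miss}^*$. Since (2) is continuous in $(\rho,\beta)$, the theorem follows. $\square$
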